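# On the Length of the Simulation Needed to Evaluate Policies of Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nested form of regenerative simulation is introduced for the policy evaluation equations of a Markovian Decision Process. Its error is shown to decrease geometrically, at a cost per step of one residual computation and $O(K\log^2 n)$ simulated transitions. Here $n$ is the number of states and $K$ is the trace of the fundamental matrix. No reversibility or mixing condition is required. It is also shown that, on every chain, order $K$ transitions are necessary to obtain even rough estimates for all rewards by simulation.

**1. Introduction.** Suppose that the value determination phase of Policy Improvement is carried out by simulation, as proposed by Burnetas and Katehakis [2]. Their algorithm returns a policy whose near optimality is certain, after a number of transitions that is shown only to be finite. Whether simulation is a useful substitute for solving the equations depends on how small this number can be made.

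Let $G(x,y)$ be the expected number of visits to $y$, starting from $x$, before a reference state is reached. The method of [2] must wait until its cycles have covered all $n$ states, which takes exponential time even for a stable queue. The classical alternative [5] runs a complete path from every state, at expected cost $\sum_{x,y}G(x,y)$. In both methods the error decreases as the inverse square root of the number of samples.

In this paper we show that the governing quantity is the trace $K=\sum_xG(x,x)$. For an arbitrary chain, a policy can be evaluated to a certified accuracy $\epsilon$ with

$$O\big(K\log^2 n\,\log(K/\epsilon)\big)\ \text{ simulated transitions and }\ O\big(\log(K/\epsilon)\big)\ \text{ residual computations},$$

in expectation. No system of equations is solved, and the stationary distribution is not needed. For stable birth and death queues and for three-dimensional lattices, $K=O(n)$.

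Section 2 contains the model and the interpretation of $K$. In section 3 we postulate two properties of an estimation procedure and deduce the bound above. In section 4 we construct a procedure with these properties; this is the main result, Theorem 4.5. In section 5 we prove the lower bound $K/6$. We also show that one finite simulation can be reused to reach any accuracy for all reward vectors.

The method ranks the states at random and follows a path only until it falls below its starting state. Stretches of the path are scored with estimates already obtained for higher states. The analysis rests on the observation in [2] that estimation errors solve the evaluation equations for modified rewards. We use it between steps, to correct the estimate. We also use it within a step, where the sampling error at a state acts as a change of the reward at that state alone.

Correction by simulated residuals is due to Halton [6]; see Munos [12] for value functions. These methods use complete paths. For discount factor $\gamma$, Jin, Karmarkar, Sidford and Wang [8], [9] treat the control problem with $\tilde O(1)$ exact products and $\tilde O((1-\gamma)^{-2})$ samples per state and action. The analysis of empirical models in [11] requires order $(1-\gamma)^{-1}$ samples per state; see [16] for recent work on sample complexity. In our bound for a fixed policy the horizon enters additively, by (2.3).

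The closest construction is that of Qian and Sapatnekar [14], who form incomplete triangular factors from walks stopped at previously treated states. Random elimination orders are used by Kyng and Sachdeva [10], and simulation with several regeneration states is studied in [3]. The trace $K$ is the running time of Wilson's algorithm [15], which gives unbiased estimators with the usual square root rate [13]. What is new here is a contraction of the error at essentially this cost. If one may operate freely on the entries of the matrix, the solver of [4] runs in nearly linear time regardless of $K$, and we do not improve on it. Our procedure uses the model only through simulation and residuals.

**2. The Model-Background.** Let $S$ be the state space, $A(x)$ the action sets, $p_x(a)$ the transition vectors and $r(x,a)\in[-1,1]$ the rewards. A deterministic stationary policy $f$ has transition matrix $P(f)$ and reward vector $r(f)$.

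**Assumption 2.1** The state and action sets are finite. There is a state $0$ that can be reached from every state under every $f$.

Let $S'=S\setminus\{0\}$ and $n=|S'|\ge2$. Functions on $S'$ are given the value zero at $0$. The average reward $g_f$ and differential rewards $h_f$ solve $g_f+h_f=r(f)+P(f)h_f$ with $h_f(0)=0$. The test quantities are

$$\phi_f(x,a)=r(x,f(x))-r(x,a)+(p_x(f)-p_x(a))h_f .$$

We omit $f$ when it is fixed. Let $T_x=\min\{t\ge0:X_t=x\}$, let $Q$ be the restriction of $P$ to $S'$, and put

$$G=(I-Q)^{-1},\qquad k_x=G(x,x),\qquad K=\sum_{x\in S'}k_x .$$

Then $G(y,x)=P_y(T_x<T_0)\,k_x\le k_x$ and $K\ge n$. With $W=Gr$ and $m=G\mathbf 1$,

$$g=\frac{r(0)+p_0W}{1+p_0m},\qquad h=W-gm,\qquad |W|\le m\le K. \tag{2.1}$$

Policy evaluation therefore amounts to computing $Gr$ for two vectors $r$.

Suppose $P$ is irreducible, with stationary distribution $\pi$. Kemeny's constant $\kappa=\sum_x\pi(x)E_zT_x$ does not depend on $z$, and by [1, Ch. 2],

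$$k_x=\pi(x)(E_0T_x+E_xT_0),\qquad K=\kappa+E_\pi T_0. \tag{2.2}$$

Thus $K$ has mean $2\kappa$ when the reference state is drawn from $\pi$. Such a draw takes $O(\kappa)$ expected transitions [15].

A discounted problem on $n$ states is the case $Q=\gamma P$, with an added state $0$. If $P$ is irreducible, count the visits to $x$ before and after reaching its best reference state. This gives

$$\operatorname{tr}(I-\gamma P)^{-1}\le\min\Big\{\frac n{1-\gamma},\ 2\kappa+\frac1{1-\gamma}\Big\}. \tag{2.3}$$

**Remark 2.2** For a queue of capacity $n$ that grows with a fixed probability $p<1/2$ and otherwise shrinks, $k_x\le1/(1-2p)$. For simple random walk on a three-dimensional torus, $k_x=O(1)$. In both cases $K=O(n)$, whereas $\sum_{x,y}G(x,y)$ is of order $n^2$.

**3. The Simulation Algorithm.** Fix $\theta,\delta\in(0,1)$ and let $L=\lceil\log_2(16n^3/\delta)\rceil$. All implied constants are absolute.

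The estimation procedure begins with a preliminary simulation, whose outcome we call the *design*. Given the design, it produces independent, identically distributed random linear maps $\hat G_1,\hat G_2,\ldots$. For any vector $r$, the estimates of $v=Gr$ are

$$v_0=0,\qquad v_j=v_{j-1}+\hat G_j\big(r-(I-Q)v_{j-1}\big). \tag{3.1}$$

In this section we assume the following properties, which are established in section 4.

($\mathbf P_1$) The design, and each $\hat G_j$, require $O(\theta^{-1}KL\log n)$ simulated transitions in expectation, and no other information about $P$ or $r$. Applying $\hat G_j$ takes $O(1)$ arithmetic operations per transition.

($\mathbf P_2$) With probability at least $1-\delta$ the design is such that, for all $r$, $z\in S'$ and $j\ge1$,

$$E\big[(v_j(z)-v(z))^2\mid\text{design}\big]\le 8L\,\theta^j\,\|v\|_\infty\,(G|r|)(z).$$

The stopping rule uses a simplified form of the bounds in [2, section 4]. Write $\operatorname{sp}(\eta)=\max\eta-\min\eta$.

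**Lemma 3.1** *Let $\hat m,\hat h$ be functions on $S'$ with $\|\mathbf 1-(I-Q)\hat m\|_\infty\le1/2$. Let $\hat\phi$ be the test quantities computed from $\hat h$, and put*

$$\eta=r+P\hat h-\hat h\ \text{ on } S,\qquad\rho=4\operatorname{sp}(\eta)\max\hat m .$$

*Then $|\hat\phi(x,a)-\phi(x,a)|\le\rho$ for all $x,a$.*

**Proof.** Since $G\ge0$, we have $\hat m\ge m/2$. The number $g$ is the stationary mean of $\eta$, and $h-\hat h=G(\eta-g)$ on $S'$. Hence $|h-\hat h|\le2\operatorname{sp}(\eta)\hat m$. Finally $|\hat\phi-\phi|\le2\|h-\hat h\|_\infty$. □

For $0<\epsilon\le1$, algorithm $\tilde A(\epsilon)$ starts from any policy. An iteration with policy $f$ is as follows.

1. Perform trials $i=0,1,2,\ldots$. In trial $i$, draw a new design with $\theta=1/2$, $\delta=1/8$. Apply $2^i$ steps of (3.1) to $r(f)$ and to $\mathbf 1$, obtaining $\hat W$ and $\hat m$.

2. If $\hat m$ satisfies the hypothesis of Lemma 3.1, form $\hat g,\hat h$ by (2.1). The trial succeeds if, in addition, $\rho\le\epsilon/2$.

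3. At the first successful trial, return $f$ if $\hat\phi\ge-\rho$ everywhere. Otherwise switch to a minimizing action in each state where $\min_a\hat\phi(x,a)<-\rho$, and begin a new iteration.

**Theorem 3.2** *Under $\mathrm P_1$ and $\mathrm P_2$, algorithm $\tilde A(\epsilon)$ stops with probability one, and any policy it returns has average reward within $\epsilon$ of the optimum. An iteration with policy $f$ uses, in expectation, $O(K_f\log^2n\log(K_f/\epsilon))$ transitions and $O(\log(K_f/\epsilon))$ products of $P(f)$ with a vector.*

**Proof.** For any policy $f'$, subtraction of the evaluation equations shows that $g_{f'}-g_f$ and $h_{f'}-h_f$ are the average and differential rewards of $P(f')$ under the reward $-\phi_f(x,f'(x))$ [2, Lemma 3.1]. If $f$ is returned, then $\phi_f\ge-\epsilon$, so $g_{f'}-g_f\le\epsilon$ for all $f'$.

If $f$ is replaced by $f'$, that reward is nonnegative and somewhere positive. Either $g_{f'}>g_f$, or $g_{f'}=g_f$ and $h_{f'}-h_f$ is nonnegative and nonzero. Thus no policy is repeated.

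It remains to bound one iteration. Suppose that $\hat W$ and $\hat m$ have uniform error at most $\alpha=\epsilon/(400K^2)$. Then the hypothesis of Lemma 3.1 holds, and (2.1) gives

$$|\hat g-g|\le2\alpha,\qquad\|\hat h-h\|_\infty\le6\alpha K,\qquad\rho\le192\,\alpha K^2\le\epsilon/2 .$$

By $\mathrm P_2$ and Chebyshev's inequality, a trial with $j$ steps therefore fails with probability at most $1/8+16nLK^22^{-j}/\alpha^2$. This is at most $1/4$ for $j\ge j_0=O(\log(K/\epsilon))$. Trials are independent and double in length, so their total expected cost is that of $O(j_0)$ steps. Now apply $\mathrm P_1$. □

The theorem bounds the cost for each policy. It gives no new bound on the number of policy changes.

**4. The Estimation Procedure.** Let $\prec$ be a total order on $S$ in which $0$ is lowest. For $x\in S'$ define

$$\sigma_x=\min\{t\ge1:X_t\preceq x\},\qquad\tau_x=\min\{t\ge1:X_t\prec x\}.$$

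A path from $x$ is an *excursion* if it is stopped at $\sigma_x$, and a *descent* if it is stopped at $\tau_x$. Put

$$q_x=P_x(X_{\sigma_x}\ne x),\qquad R(x,y)=P_x(X_{\tau_x}=y),\qquad\mu_x(y)=E_x\sum_{t<\sigma_x}1\{X_t=y\}.$$

A descent consists of a geometric number of excursions, with mean $1/q_x$. Hence $E_x\tau_x=E_x\sigma_x/q_x$ and $k_xq_x\ge1$.

We estimate $k_x$ by Wilson's algorithm. It starts from the tree $\{0\}$, simulates from any state outside the tree until the tree is reached, adds the loop-erased path, and repeats. By [15], the law of the transitions used does not depend on the order of the starting states. Taking $x$ first shows that the number of transitions out of $x$ is geometric with mean $k_x$.

Let $B=96L/\theta$. The design is obtained in three steps.

1. Run Wilson's algorithm $4L$ times, and let $\hat k_x$ be the average number of transitions out of $x$. Put $b_x=\hat k_x+n^{-1}\sum_y\hat k_y$.

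2. Give each $x\in S'$ an independent exponential variable of rate $b_x$. Let $\prec$ be their increasing order.

3. Simulate $M_x=\lceil4B\hat k_x\rceil$ excursions from each $x$. Let $N_x$ be the number that end below $x$, or $1$ if there are none.

To construct one map $\hat G$, simulate two independent sets of $N_x$ descents from every $x$.

In each descent of the first set, *mark* times $0=t_0<t_1<\cdots$ as follows. If $X_{t_i}=x$, then $t_{i+1}=t_i+1$. If $X_{t_i}=y\succ x$, then $t_{i+1}$ is the next time the path is below $y$. The sequence ends at $\tau_x$.

The vector $\hat v=\hat Gr$ is computed in two sweeps.

*First sweep, from the highest state to the lowest.* Score each descent from $x$ in the first set by summing over its marked times before $\tau_x$. A mark at $x$ contributes $r(x)$, and a mark at $y\succ x$ contributes $\hat d(y)$. Let $\hat d(x)$ be the average score.

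*Second sweep, from the lowest state to the highest.* Let $Y_1,\ldots,Y_{N_x}$ be the endpoints of the descents from $x$ in the second set, and put

$$\hat v(x)=\hat d(x)+\frac1{N_x}\sum_i\hat v(Y_i),\qquad\hat v(0)=0. \tag{4.1}$$

We need four intermediate results. The first concerns the design.

**Lemma 4.1** *Property $\mathrm P_1$ holds. Moreover, with probability at least $1-\delta$,*

$$\sum_xG(z,x)\mu_x(y)\le L\,G(z,y)\quad\text{for all }z,y\in S', \tag{4.2}$$

$$N_x\ge Bk_xq_x\quad\text{for all }x\in S'. \tag{4.3}$$

**Proof.** Let $U=\max_x\max(\hat k_x/k_x,\,k_x/\hat k_x)$. An average of $s$ independent, identically distributed geometric variables lies beyond $\lambda$ times its mean with probability at most $e^{-s(\lambda-1-\ln\lambda)}$, on either side [7]. It follows that

$$P(U>u)\le2nu^{-L}\quad(u\ge2),\qquad EU^3=O(1).$$

If $U\le2$, then $M_xq_x\ge2Bk_xq_x\ge2B$. By the Chernoff bound, (4.3) then fails with probability at most $ne^{-B/4}\le n2^{-L}$.

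We next prove (4.2), conditionally on step 1. By the Markov property,

$$\sum_xG(z,x)\mu_x(y)=E_z\sum_{t<T_0}1\{X_t=y\}\,D_t ,$$

where $D_t$ counts the times $s\le t$ such that $X_s\prec X_u$ for all $u\in(s,t]$. When $G(z,y)>0$, the left side divided by $G(z,y)$ is thus an average of $D_t$ over paths, with weights that do not depend on the order. Denote this ratio by $D(z,y)$. When $G(z,y)=0$, both sides of (4.2) vanish.

Fix a path, and list its distinct states $y_1,y_2,\ldots$ as they appear when it is read backwards. Then $D_t$ counts the $i$ for which $y_i$ is the lowest of $y_1,\ldots,y_i$. These events are independent, because the minimum of independent exponentials is independent of their ranking. Since $\sum_xb_x\le2n\min_xb_x$, their probabilities satisfy

$$\sum_i\frac{b_{y_i}}{b_{y_1}+\cdots+b_{y_i}}\le1+\ln2n .$$

Averaging over paths and using Jensen's inequality, we obtain

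$$E\,D(z,y)\le1+\ln2n,\qquad E\,2^{D(z,y)}\le2en. \tag{4.4}$$

So (4.2) fails with probability at most $6n^32^{-L}$. The three exceptional events together have probability at most $9n^32^{-L}\le\delta$.

For the cost, write

$$\sum_xk_xE_x\sigma_x=\sum_{x,y}G(y,x)\mu_x(y)+\sum_{x}\sum_{y\ne x}k_xP_y(T_0<T_x)\,\mu_x(y). \tag{4.5}$$

The first sum equals $\sum_yk_yD(y,y)$. Its expectation is at most $K(1+\ln2n)$.

In the second sum use $\mu_x(y)\le P_x(T_y<\sigma_x)k_y$. Let $F_x$ be the event that the chain reaches $0$ without returning to $x$, so that $P_x(F_x)=1/k_x$. The contribution of $x$ is then at most

$$E_x\Big[\sum_{y\ne x}k_y1\{T_y<\sigma_x\}\,\Big|\,F_x\Big].$$

The conditional law of the path does not depend on the order. Fix a path, with distinct states $x,y_1,y_2,\ldots$ in order of appearance before $T_0$. The event $T_{y_i}<\sigma_x$ means that $x$ is below $y_1,\ldots,y_i$. As $k_y\le Ub_y$, the mean of the sum over the random order is at most

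$$U\sum_i\frac{b_{y_i}\,b_x}{b_x+b_{y_1}+\cdots+b_{y_i}}\le Ub_x\ln2n .$$

Since $\sum_xb_x\le2UK$, the expectation of (4.5) given step 1 is $O(U^2K\log n)$.

Step 1 costs $4LK$ transitions in expectation. Given steps 1 and 2, the mean of $N_x$ is at most $1+M_xq_x$. Hence step 3 and each set of descents have expected cost at most

$$\sum_x(k_x+M_x)E_x\sigma_x\le6BU\sum_xk_xE_x\sigma_x .$$

As $EU^3=O(1)$, the unconditional cost is $O(BK\log n)$. The marks and scores are found in one pass over each descent. This proves $\mathrm P_1$. □

For the next three lemmas, fix a design satisfying (4.2) and (4.3), and a state $z\in S'$. Put $w_x=G(z,x)$ and $c_x=w_xq_x$. For a function $u$ let

$$\Delta_1u(x)=E_x(u(X_1)-u(x))^2,\qquad\Delta_2u(x)=E_x(u(X_{\tau_x})-u(x))^2 .$$

Errors will be measured in the Euclidean seminorm

$$\|u\|^2=u(z)^2+\sum_xw_x\Delta_1u(x)+\sum_xc_x\Delta_2u(x). \tag{4.6}$$

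Let $G_x=G(\cdot,x)$. Let $H_x(y)$ be the probability, starting from $y$, that the first state $\preceq x$ visited at a time $t\ge0$ is $x$ itself. Then $(I-R)H_x$ is the indicator of $x$. For $x\prec y$ in $S'$ put $\beta(x,y)=P_x(X_{\sigma_y}=y)$.

**Lemma 4.2**

1. *For every $u$, with $\psi=(I-Q)u$, we have $\|u\|^2\le8L\|u\|_\infty\sum_xw_x|\psi(x)|$.*

2. *For every $y\in S'$,*

$$\sum_{x\prec y}w_x\beta(x,y)\le c_y,\qquad\|G_y\|^2\le8Lk_yw_y,\qquad\|H_y\|^2\le16Lc_y. \tag{4.7}$$

**Proof.** Let $M=\|u\|_\infty\sum_xw_x|\psi(x)|$. For any constant $s$ and any $y\in S'$,

$$E_y(u(X_1)-s)^2-(u(y)-s)^2=\Delta_1u(y)-2(u(y)-s)\psi(y). \tag{4.8}$$

Take $s=0$ and sum along the chain from $z$ until $T_0$. This gives

$$u(z)^2+\sum_yw_y\Delta_1u(y)=2\sum_yw_yu(y)\psi(y)\le2M .$$

Next take $s=u(x)$ and sum along an excursion from $x$. This gives

$$q_x\Delta_2u(x)=E_x(u(X_{\sigma_x})-u(x))^2\le\sum_y\mu_x(y)\big[\Delta_1u(y)+4\|u\|_\infty|\psi(y)|\big].$$

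Multiply by $w_x$, sum over $x$ and apply (4.2). The last term of (4.6) is at most $6LM$, which proves part 1.

The bound on $G_y$ follows because $(I-Q)G_y$ is the indicator of $y$ and $\|G_y\|_\infty=k_y$.

Now let $\psi=(I-Q)H_y$. This function is zero above $y$, equals $q_y$ at $y$, and equals $-\beta(x,y)$ at $x\prec y$. Also $\sum_xw_x\psi(x)=H_y(z)\ge0$, which is the first inequality in (4.7). It implies $\sum_xw_x|\psi(x)|\le2c_y$, and part 1 gives the bound on $H_y$. □

For a function $u$, let $Z_x(u)$ be the score of a descent from $x$ when a mark at $x$ contributes $(I-Q)u(x)$ and a mark at $y\succ x$ contributes $(I-R)u(y)$. Its variance $V_x(u)$ is a nonnegative quadratic form in $u$.

**Lemma 4.3** *For every $u$, the function $d=(I-R)u$ satisfies*

$$q_xd(x)-\sum_{y\succ x}\beta(x,y)d(y)=(I-Q)u(x),\qquad x\in S', \tag{4.9}$$

*and*

$$\sum_xc_xV_x(u)\le4\|u\|^2. \tag{4.10}$$

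**Proof.** The expected number of marks at $x$ in a descent from $x$ is $1/q_x$. In each excursion a state $y\succ x$ is marked at most once, and this happens exactly when $X_{\sigma_y}=y$. So the expected number of marks at $y$ is $\beta(x,y)/q_x$.

The contribution of the mark at $t_i$ is $u(X_{t_i})$ minus the conditional mean of $u(X_{t_{i+1}})$ given the path up to $t_i$. Therefore

$$J_x=Z_x(u)+u(X_{\tau_x})-u(x)$$

is a stopped sum of bounded martingale differences, with a number of terms of finite mean. Thus $EJ_x=0$, that is, $EZ_x(u)=d(x)$. With the expected numbers of marks just computed, this is (4.9).

Orthogonality of the differences gives

$$c_xEJ_x^2\le w_x\Delta_1u(x)+\sum_{y\succ x}w_x\beta(x,y)\Delta_2u(y).$$

By the first inequality in (4.7), the sum of these terms over $x$ is at most $\|u\|^2$. Since $V_x(u)\le2EJ_x^2+2\Delta_2u(x)$, (4.10) follows. □

**Lemma 4.4** *For every $r$, with $v=Gr$ and $\hat v=\hat Gr$,*

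$$E\hat v=v,\qquad E\|\hat v-v\|^2\le\theta\|v\|^2 .$$

**Proof.** All second moments below are finite, by induction along the sweeps. Let $\mathcal F_x$ be generated by the first sets of descents from the states above $x$, and put

$$\zeta_x=q_x\big(\hat d(x)-E[\hat d(x)\mid\mathcal F_x]\big).$$

The $\zeta_x$ are martingale differences in decreasing order of the states. Counting marks as before,

$$q_x\hat d(x)-\sum_{y\succ x}\beta(x,y)\hat d(y)=r(x)+\zeta_x .$$

The triangular system (4.9) has a unique solution. Hence $\hat d=(I-R)\tilde v$, where

$$\tilde v=G(r+\zeta)=v+\sum_x\zeta_xG_x .$$

In other words, the first sweep is exact for the modified reward $r+\zeta$.

Let $v^x=E[\tilde v\mid\mathcal F_x]$. Then $(I-Q)v^x(x)=r(x)$, and $(I-R)v^x(y)=\hat d(y)$ for $y\succ x$. Given $\mathcal F_x$, the scores averaged at $x$ are therefore independent copies of $Z_x(v^x)$. By convexity of $V_x$ and by (4.3),

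$$E\zeta_x^2=\frac{q_x^2}{N_x}EV_x(v^x)\le\frac{q_x}{Bk_x}EV_x(\tilde v).$$

Orthogonality, (4.7) and (4.10) now yield

$$E\|\tilde v\|^2-\|v\|^2=\sum_xE\zeta_x^2\,\|G_x\|^2\le\frac{8L}B\sum_xc_xEV_x(\tilde v)\le\frac{32L}BE\|\tilde v\|^2. \tag{4.11}$$

For the second sweep, let $\xi_x=N_x^{-1}\sum_i\hat v(Y_i)-R\hat v(x)$. Given the first sets, these are martingale differences in increasing order of the states. By (4.1), $(I-R)\hat v=\hat d+\xi$, so

$$\hat v=\tilde v+\sum_x\xi_xH_x .$$

In particular $E\hat v=v$. The variance of $\hat v$ under $R(x,\cdot)$ is at most $\Delta_2\hat v(x)$, and $N_x\ge B$. Hence

$$E\|\hat v\|^2-E\|\tilde v\|^2=\sum_xE\xi_x^2\,\|H_x\|^2\le\frac{16L}B\sum_xc_xE\Delta_2\hat v(x)\le\frac{16L}BE\|\hat v\|^2. \tag{4.12}$$

As $48L/B=\theta/2$, inequalities (4.11) and (4.12) give

$$E\|\hat v\|^2\le\frac{\|v\|^2}{1-\theta/2}\le(1+\theta)\|v\|^2 .$$

Subtracting $\|v\|^2$ completes the proof. □

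The main result follows.

**Theorem 4.5** *For every finite Markov chain in which $0$ can be reached from all states, the procedure of this section satisfies $\mathrm P_1$ and $\mathrm P_2$.*

**Proof.** Lemma 4.1 gives $\mathrm P_1$, and shows that (4.2) and (4.3) hold with probability at least $1-\delta$. Fix such a design and any $z$.

The residual $\eta=r-(I-Q)v_{j-1}$ satisfies $G\eta=v-v_{j-1}$. By (3.1), $v-v_j=G\eta-\hat G_j\eta$. Since $\hat G_j$ is independent of $\eta$, Lemma 4.4 gives

$$E\|v-v_j\|^2\le\theta\,E\|v-v_{j-1}\|^2 .$$

Therefore, by (4.6) and part 1 of Lemma 4.2,

$$E(v(z)-v_j(z))^2\le\theta^j\|v\|^2\le8L\theta^j\|v\|_\infty(G|r|)(z).\qquad□$$

**Remark 4.6** Once the design is fixed, all descents are independent and do not involve the rewards or residuals. The descents for every step of (3.1) can thus be generated at the same time on separate processors. Only their marked states and endpoints need to be stored.

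**5. The Length of the Simulation.** We first show that $K$ cannot be replaced by a quantity of smaller order. Consider procedures that learn about $P$ only by drawing transitions from adaptively chosen states, and then output a map $r\mapsto\hat v$, not necessarily linear. Call such a procedure *valid* if

$$P\big(|\hat v(z)-v(z)|\le\tfrac14\|v\|_\infty\big)\ge\tfrac34$$

for every chain on $S$ in which $0$ is reachable from all states, every $r\ge0$ and every $z$. By Theorem 4.5 and Chebyshev's inequality, $\hat G_1$ is valid when $\delta=1/8$ and $\theta=1/(1024L)$. It then uses $O(K\log^3n)$ expected transitions.

**Theorem 5.1** *On every chain, every valid procedure uses at least $K/6$ transitions in expectation.*

**Proof.** Fix $x$, and let $n_x$ be the number of transitions drawn from $x$. We construct a second chain by changing only the row $p_x$.

*Case 1.* If $k_x\ge4$, let $p'_x$ move to $0$ with probability $2/k_x$ and otherwise follow $p_x$. Then $k'_x\le k_x/2$, and $\mathrm{KL}(p_x\|p'_x)\le-\ln(1-2/k_x)\le(4\ln2)/k_x$.

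*Case 2.* If $k_x<4$, let $p'_x$ stay at $x$ with probability $1/2$ and otherwise follow $p_x$. Then $k'_x=2k_x$, and $\mathrm{KL}(p_x\|p'_x)\le\ln2\le(4\ln2)/k_x$.

Let $r$ be the indicator of $x$, so that $v(x)=\|v\|_\infty=k_x$. The event $|\hat v(x)-k_x|\le k_x/4$ has probability at least $3/4$ under the first chain and at most $1/4$ under the second. The chain rule and the data processing inequality for relative entropy give

$$E\,n_x\cdot\mathrm{KL}(p_x\|p'_x)\ge\tfrac12\ln3 .$$

Hence $E\,n_x\ge k_x/6$. Now sum over $x$. □

This bound does not apply to procedures that may inspect $P$. It shows that the simulation in Theorem 3.2 exceeds, by logarithmic factors only, the least amount needed for rough estimates by simulation alone.

Next, the length of the simulation can be made independent of the accuracy.

**Corollary 5.2** *Let $\theta=1/2$ and $j\ge\log_2(64Ln^2K/\delta)$, and use the same maps $\hat G_1,\ldots,\hat G_j$ cyclically in (3.1). With probability at least $1-2\delta$, simultaneously for all $r$ and all $i\ge1$,*

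$$\|v_{ij}-Gr\|_\infty\le2^{-i}\|Gr\|_\infty .$$

*For the least such $j$, the expected total number of transitions is $O(K\log^3(K/\delta))$.*

**Proof.** One round multiplies the error by the matrix

$$\Phi=\big(I-\hat G_j(I-Q)\big)\cdots\big(I-\hat G_1(I-Q)\big).$$

Fix a design satisfying (4.2) and (4.3). If $u$ is the indicator of $y$, then $\sum_xw_x|(I-Q)u(x)|\le2w_y\le2k_y$. Lemmas 4.2 and 4.4 give $E\Phi(z,y)^2\le16Lk_y2^{-j}$. Thus

$$E\|\Phi\|_\infty^2\le n\sum_{z,y}E\Phi(z,y)^2\le16Ln^2K2^{-j}\le\delta/4 ,$$

and $\|\Phi\|_\infty\le1/2$ except with probability $\delta$. The cost follows from $\mathrm P_1$. □

Finally, if restarts are unavailable, the ordinary cycles of [2] suffice. Their total length need exceed the largest mean hitting time only by logarithmic factors.

**Corollary 5.3** *Let $P$ be irreducible, let $T^*=\max_{x,y}E_xT_y$, and take $\theta=1/2$. With probability at least $1-2\delta$, the design and $\hat G_1,\ldots,\hat G_j$ can be formed from the first $O(jL^2T^*)$ transitions of one trajectory.*

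**Proof.** The states that follow successive visits to $y$ are independent draws from $p_y$, and these sequences are independent for different $y$. Answer each request for a transition from $y$ with the next unused draw. The procedure then has the same law as before.

We use one concentration bound. Let $Y$ be a nonnegative additive functional of a stopped chain, whose expected remaining sum is always at most $A$. Expanding the power and using the Markov property gives $EY^i\le i!\,A^{i-1}EY$, so $Ee^{Y/2A}\le e^{EY/A}$. A sum $\Sigma$ of independent such variables therefore satisfies

$$P(\Sigma>2E\Sigma+2AL)\le e^{-L}. \tag{5.1}$$

Exclude the exceptional events of Lemma 4.1. Exclude also the event that some $N_x>2M_xq_x$, which adds probability at most $ne^{-L}$ by the Chernoff bound. By (2.2), $k_x\le2T^*\pi(x)$. Since $\pi(x)=\pi(0)\sum_zp_{0z}G(z,x)$, inequality (4.2) implies

$$\sum_xk_x\mu_x(y)\le2LT^*\pi(y).$$

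Wilson's algorithm makes at most $8Lk_y$ requests at $y$. Step 3 and the descents make $O(jL^2T^*\pi(y))$ requests there in conditional expectation. Apply (5.1) to each of these two stages, with $A=k_y$. Except with probability $2ne^{-L}$, every $y$ receives $O(jL^2T^*\pi(y))$ requests.

Return times to $y$ have mean $1/\pi(y)\le T^*+1$. By (5.1) with $A=T^*+1$, a trajectory of length $O(jL^2T^*)$ supplies that many draws at every $y$, except with probability $ne^{-L}$. The added exceptional probabilities total $4ne^{-L}\le\delta$. □
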